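# Cardinality Constraints Expressing Parity and Disjunction with Asymptotically Fewest Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The neuro-symbolic framework of Li et al. represents logical rules by cardinality constraints and learns them by fitting linear equations with 0/1 coefficients. Parity and disjunction fit this form only with auxiliary Boolean variables, and their chained XOR experiment uses linearly many. This paper determines, up to constant factors, how many an exact representation needs. With equations, parity, disjunction and majority on $n$ inputs each need $\Theta(n^{2/3}\log^{1/3}n)$, and this many suffice for every symmetric function. With inequalities, $O(n)$ constraints and $O(\sqrt{n\log n})$ auxiliary variables suffice for every symmetric function. For parity, this number of variables is optimal even with $2^{n^{1/2-\varepsilon}}$ constraints, for any fixed $0<\varepsilon<1/2$. The last bound rests on a satisfiability coding lemma for cardinality constraints: $m$ constraints of width at most $w\le n$ have at most $2^nR^{-(1/2-o(1))n/w}$ isolated solutions as $R=w/(2\ln(3mw))\to\infty$. The constant $1/2$ is best possible.

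## 1 Introduction

A neuro-symbolic system can learn a rule only if its constraint language can state it. Li et al. [1] use cardinality constraints, which bound the number of true variables in a set. Their learner fits a Boolean matrix by least squares, so a perfect fit is a system of equations with 0/1 coefficients. After training, each equation may be widened to a range.

Some basic rules require variables that appear in neither the input nor the output. For chained XOR of length $L$, Li et al. add $L-1$ auxiliary variables, and they suggest the same device for disjunction. Each such variable must be grounded anew for every example. We ask how far their number can be reduced by any learner that keeps this constraint language and returns an exact rule.

Existing results cover neighboring languages. If coefficients may be large, a binary counter expresses parity or disjunction with $O(\log n)$ auxiliary variables. If only polynomially many clauses are allowed, parity needs $\Omega(n/\log n)$ [2]. For cardinality equations, the standard encodings count in unary and use $\Theta(n)$ variables. We know of no earlier polynomial lower bound for this language.

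Two obstacles stand in the way of a tight answer. First, a sum of $k$ Boolean variables takes only $k+1$ values. A small encoding must therefore count many blocks of the input with the *same* variables, and get every count exactly right. Second, the standard lower bound tool, the coding lemma of Paturi, Pudlák and Zane [3], saves one bit per $w$ variables for constraints of width $w$. The correct saving for cardinality constraints is about $\frac12\log w$ bits, and proving this requires control of arbitrarily overlapping constraints.

In this paper, we overcome both obstacles. We build a shared counter from an integer version of Kashin's representation [4], and we prove a coding lemma with the optimal saving. For exact encodings of parity, the answer is $\Theta(n^{2/3}\log^{1/3}n)$ auxiliary variables with any number of equations. It is $\Theta(\sqrt{n\log n})$ with range constraints, when the permitted number of constraints lies between a large multiple of $n$ and $2^{n^{1/2-\varepsilon}}$. The linear count can thus be improved polynomially, and restricting to equations has a polynomial cost.

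*Organization.* Section 2 defines the encodings. Section 3 gives the constructions and theorems, and Section 4 applies them to the tasks of [1]. Sections 5–7 contain related work, limitations and conclusions. The remaining proofs are in the appendices.

## 2 Encoding Framework

Write $\mathcal B=\{0,1\}$, let $|x|$ be the number of ones in $x$, and let $\log$ have base two. A function $f:\mathcal B^n\to\mathcal B$ is *symmetric* if it depends only on $|x|$. The functions $\mathrm{PAR}_n$, $\mathrm{OR}_n$, $\mathrm{MAJ}_n$ and $\mathrm{AtMost}_{n,t}$ accept when $|x|$ is even, at least $1$, at least $n/2$ and at most $t$, respectively. Asymptotic statements concern large $n$.

### 2.1 Equality and Range Encodings

Consider a system of $m$ constraints
$$b_{\min}\le Wx+Vz\le b_{\max},\qquad W\in\mathcal B^{m\times n},\quad V\in\mathcal B^{m\times k},\tag{1}$$
with integer bounds. It is a *range encoding* of $f$ with $k$ auxiliary variables if, for every $x\in\mathcal B^n$,
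$$f(x)=1\iff\text{some }z\in\mathcal B^k\text{ satisfies (1)}.$$
It is an *equality encoding* if also $b_{\min}=b_{\max}=b$. Equivalently, the grounded loss $\min_z\|Wx+Vz-b\|^2$ vanishes exactly on the accepted inputs.

A one-sided inequality is a row with one vacuous bound. Requiring positive bounds, as in [1], costs one more variable, which is fixed to $1$ and added to every row.

### 2.2 Signed Coefficients

We call an encoding *signed* if its coefficients may lie in $\{0,\pm1\}$. This amounts to allowing negated literals. Our lower bounds hold for signed encodings, and our upper bounds use only 0/1 coefficients.

It is convenient to describe constructions with coefficients $-1$ on auxiliary variables. To remove these, add a variable $z_i'$ with $z_i+z_i'=1$, and replace $-z_i$ by $z_i'-1$. This doubles $k$ and adds $k$ equations.

## 3 Constructions and Analysis

Both constructions split the input into $r$ blocks and compare each block sum with a linear form in the auxiliary variables. The following proposition lets all the forms share their variables. A vector is *balanced* if its entries sum to zero.

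**Proposition 1.** *Let $r\ge2$ be a power of two and let $D\ge0$. There is a matrix $U$ with entries in $\{0,\pm1\}$, $r$ rows and $O(r\log r+D)$ balanced columns such that every balanced $d\in\mathbb Z^r$ with $\|d\|_2\le D$ equals $Uu$ for some vector $u$ with entries in $\{0,\pm1\}$.*

*Remarks.* The proof is in Appendix A.1. Separate unary counters for $r$ numbers of size $s$ cost $rs$ variables. Here the cost is the Euclidean radius $s\sqrt r$, plus $O(\log r)$ per number.

**Proposition 2.** *Let $r,D$ be as above and let $\mathcal A\subseteq\{0,\dots,t\}$. There are $O(r\log r+D+t/r)$ Boolean variables $z$, a system of $O(r+t/r)$ signed equations in them, and linear forms $\lambda_1,\dots,\lambda_r$ with coefficients in $\{0,\pm1\}$ such that:*

1. *Every solution $z$ satisfies $\sum_\beta\lambda_\beta(z)\in\mathcal A$.*
2. *If $c\in\mathbb Z^r$ has sum $a\in\mathcal A$ and $\|c-(a/r)\mathbf 1\|_2\le D$, then some solution $z$ satisfies $\lambda_\beta(z)=c_\beta$ for all $\beta$.*

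*Remarks.* The proof is in Appendix A.2. We call this system the *shared counter*.

### 3.1 Constructions

Let $f$ be symmetric with set of accepted weights $\mathcal A\subseteq\{0,\dots,t\}$, where $1\le t\le n$.

**Equality encoding.** Partition the inputs into $r\le n$ blocks $B_\beta$ of size at most $2n/r$. Take the shared counter with $D=\sqrt{2nt/r}$ and add the equations
$$\sum_{i\in B_\beta}x_i=\lambda_\beta(z),\qquad\beta=1,\dots,r.\tag{2}$$
Summing (2) shows that every solution has $|x|\in\mathcal A$.

Conversely, the vector $c$ of block sums of an accepted input satisfies $\|c\|_2^2\le(2n/r)t=D^2$. Subtracting the mean does not increase the norm, so Proposition 2 supplies a solution.

Since $t/r\le D$, the number of auxiliary variables is $O(r\log r+\sqrt{nt/r})$. Take $r$ to be a power of two within a factor two of $(nt)^{1/3}/\log^{2/3}n$. The numbers of variables and equations are then $O((nt\log n)^{1/3})$.

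**Range encoding.** Inequalities let the auxiliary variables select a partition that splits the given input evenly. Let $r=2^\ell$ be the largest power of two not exceeding $\sqrt{n/\log n}$. Let $s$ be the least power of two with $rs\ge n$, so that $r\le s$ and $rs<2n$.

Label the inputs by distinct pairs $(a,b)\in\mathbb F_s\times\mathbb F_2^\ell$, and fix a surjective $\mathbb F_2$-linear map $\pi:\mathbb F_s\to\mathbb F_2^\ell$. Each $\alpha\in\mathbb F_s$ partitions the inputs into $r$ blocks of size at most $s$:
$$B_{\alpha,\beta}=\{(a,b):b+\pi(\alpha a)=\beta\},\qquad\beta\in\mathbb F_2^\ell.$$
For uniform $\alpha$, two distinct inputs share a block with probability at most $1/r$. The block sums therefore satisfy $\mathbb E\|c\|_2^2\le|x|+|x|^2/r$. Hence every $x$ has an $\alpha$ with
$$\|c-(|x|/r)\mathbf 1\|_2^2\le n.\tag{3}$$

Take the shared counter with $D=\sqrt n$, indexing its forms by $\mathbb F_2^\ell$. Choose $s$ words $C_\alpha\in\mathcal B^{2s}$ of the Hadamard code, any two of which are at Hamming distance $s$. Introduce variables $g_\alpha$ and $y_1,\dots,y_{2s}$ with
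$$\sum_\alpha g_\alpha=1,\qquad y_i=\sum_{\alpha:\,C_\alpha(i)=1}g_\alpha .$$
These equations force $y$ to be one of the words. The Hamming distance $\Delta_\alpha(y)$ from $y$ to $C_\alpha$ is an affine form in $y$ with coefficients $\pm1$. For all $\alpha,\beta$, add the two inequalities
$$-\Delta_\alpha(y)\le\sum_{i\in B_{\alpha,\beta}}x_i-\lambda_\beta(z)\le\Delta_\alpha(y).\tag{4}$$

In any solution, (4) reduces to (2) for the selected $\alpha$, so $|x|\in\mathcal A$. Conversely, given an accepted $x$, select an $\alpha$ satisfying (3), and let the counter output its block sums. For every other $\alpha$ we have $\Delta_\alpha(y)=s$, and both middle terms of (4) lie in $[0,s]$. So all constraints hold.

This encoding has $O(r\log r+\sqrt n+s)=O(\sqrt{n\log n})$ auxiliary variables and $O(n)$ constraints.

### 3.2 Theoretical Analysis

**Theorem 1.** *For equality encodings, the following hold.*

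*(a) Every symmetric function on $n$ inputs has an encoding with $O(n^{2/3}\log^{1/3}n)$ auxiliary variables and equations.*

*(b) Every encoding of $\mathrm{PAR}_n$, $\mathrm{OR}_n$ or $\mathrm{MAJ}_n$ has $\Omega(n^{2/3}\log^{1/3}n)$ auxiliary variables.*

*(c) The minimum number of auxiliary variables for $\mathrm{AtMost}_{n,t}$ is $\Theta(t)$ when $1\le t\le\sqrt n$. For fixed $\varepsilon>0$, it is $\Theta_\varepsilon((nt\log n)^{1/3})$ when $n^{1/2+\varepsilon}\le t\le n-1$.*

*The lower bounds hold for signed encodings with any number of equations.*

*Remarks.* The proof is in Appendix B. For (b), a counting argument shows that $O(k/\log n)$ equations already involve half of the inputs. A random signed sum of these equations then gives $n=O(k\sqrt{k/\log n})$.

Inequalities need a different argument. A *literal constraint* requires that at least a given number of literals be true, from a list of literals on distinct variables. Its *width* is the length of the list. A solution of a system is *isolated* if flipping any one variable violates the system.

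**Theorem 2.** *For every $\eta>0$ there is $R_0$ with the following property. Consider at most $m$ literal constraints of width at most $w$ on $n\ge w$ variables, where $m\ge1$. If $R:=w/(2\ln(3mw))\ge R_0$, then the number of isolated solutions is at most*
$$2^n\,R^{-(1/2-\eta)\,n/w}.$$

*Remarks.* The proof is in Appendix C. Expanding the constraints into clauses and applying [3] gives only $2^{n-n/w}$.

The constant $1/2$ cannot be increased. Let $w$ be even and divide $n$, and require exactly $w/2$ ones in each of $n/w$ disjoint blocks. There are $\binom{w}{w/2}^{n/w}\ge2^n(2w)^{-n/(2w)}$ solutions, all isolated. Here $R=w^{1-o(1)}$ whenever $\log n=w^{o(1)}$.

**Theorem 3.** *For range encodings, the following hold.*

*(a) Every symmetric function on $n$ inputs has an encoding with $O(n)$ constraints and $O(\sqrt{n\log n})$ auxiliary variables.*

*(b) Fix $0<\varepsilon<1/2$. For sufficiently large $n$, every signed encoding of $\mathrm{PAR}_n$ with at most $2^{n^{1/2-\varepsilon}}$ constraints has at least $\frac16\sqrt{\varepsilon n\log n}$ auxiliary variables.*

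*Remarks.* The proof is in Appendix D. The bound $\Omega(\sqrt{n\log n})$ fails for signed encodings with $2^{\sqrt n}$ constraints, because that many clauses encode parity with $O(\sqrt n)$ auxiliary variables [2].

## 4 Case Studies

### 4.1 Chained XOR

The relation $y=x_1\oplus\dots\oplus x_L$ is $\mathrm{PAR}_n$ with $n=L+1$. Table 1 compares its representations. The $L-1$ auxiliary variables of [1] can be reduced to $O(L^{2/3}\log^{1/3}L)$ while keeping zero loss on exactly the correct pairs. No learner can go below this order. With polynomially many range constraints, the limit is of order $\sqrt{L\log L}$.

**Table 1.** Auxiliary variables in exact encodings of $\mathrm{PAR}_n$.

| Language | Constraints | Auxiliary variables | Source |
|---|---|---|---|
| 0/1 equations, as used in the experiment | | $n-2$ | [1] |
| Clauses | polynomially many | $\Omega(n/\log n)$ | [2] |
| 0/1 or signed equations | any number | $\Theta(n^{2/3}\log^{1/3}n)$ | Theorem 1 |
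| 0/1 or signed ranges | $Cn$ to $2^{n^{1/2-\varepsilon}}$, $C$ large | $\Theta_\varepsilon(\sqrt{n\log n})$ | Theorem 3 |
| Equations with unrestricted coefficients | one | $O(\log n)$ | binary counter |

### 4.2 Disjunction and Slack Variables

A disjunction is a single range constraint and needs no auxiliary variable in that language. In equality form, Theorem 1 shows that it costs as much as parity, up to a constant factor.

More generally, the usual conversion of $|x|\le t$ into a 0/1 equation is $|x|+z_1+\dots+z_t=t$. Theorem 1(c) shows that this is optimal up to a constant for $t\le\sqrt n$, and wasteful by a polynomial factor for $t\ge n^{1/2+\varepsilon}$.

## 5 Related Work

**Encodings with auxiliary variables.** The closest work is that of Emdin, Kulikov, Mihajlin and Slezkin [2]. They prove that a CNF encoding of parity with $k$ auxiliary variables has $\Omega((k+1)2^{n/(k+1)}/n)$ clauses. We follow their reduction to counting isolated solutions. Krapivin, Przybocki and Subercaseaux [5, 6] give compact CNF encodings of cardinality constraints and of general functions, with the number of clauses as the main cost. The standard pseudo-Boolean encoding of parity uses $\lfloor n/2\rfloor$ variables with coefficient two [7]. Quadratization also counts auxiliary variables for symmetric functions [8], but allows arbitrary real coefficients.

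**Isolated solutions.** The coding identity in Appendix C and the estimate in its second case follow Paturi, Pudlák and Zane [3]. Kane [9] bounds the average sensitivity of an intersection of $m\ge2$ halfspaces by $O(\sqrt{n\log m})$. This implies a sharper form of Theorem 2 when $w=n$, but gives no exponential saving when $w\ll n$. Theorem 2 recovers essentially his saving once for every $w$ variables. Like Kane, we expose constraints in sequence. The idea of gaining from atypical variable orders appears in Scheder's analysis of PPSZ [10].

**Kashin representations and counting.** Proposition 1 begins with Kashin's theorem [4] in its frame form [11]. Its exact correction step adapts the triangular systems used for coin weighing by Lindström [12] and, in Fourier form, by Bshouty [13]. Those systems make subset sums distinct, whereas we make them cover a lattice ball. Splitting an input evenly over blocks is classical in shallow circuits for majority [14]. Lecomte and Ramakrishnan [15] recently improved on the classical depth-three size $2^{O(\sqrt{n\log n})}$. In our model, Theorem 3 shows that the factor $\sqrt{\log n}$ is necessary.

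## 6 Limitations

**Representation and learning.** The theorems concern encodings that are correct on every input. High accuracy on random inputs may require fewer variables. We do not show that the algorithm of [1] finds our encodings. The constants in the constructions are not optimized, and we claim no saving at the lengths $L\le200$ tested there.

**Parameter ranges.** Theorem 1(c) does not determine the logarithmic factor for $t=n^{1/2+o(1)}$ above $\sqrt n$. Theorem 3 does not determine the optimum with $o(n)$ constraints or with $2^{n^{1/2-o(1)}}$ constraints.

## 7 Conclusion

We determined the order of the number of auxiliary variables needed to express parity, disjunction and majority exactly by cardinality equations. We did the same for parity with polynomially many range constraints. Both optima are polynomially below linear, and they are polynomially far apart. Whether a learner can reach them from examples remains open.

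## A Proofs for the Shared Counter

### A.1 Proof of Proposition 1

**Notations.** Let $r=2^\ell$, and let $H\subset\mathbb R^r$ be the space of balanced vectors. View vectors as functions of $\xi\in\mathcal B^\ell$. For $S\subseteq[\ell]$, put
$$\mu_S=\prod_{i\in S}\xi_i,\qquad\chi_S=\prod_{i\in S}(2\xi_i-1),\qquad\hat v(S)=\tfrac1r\langle v,\chi_S\rangle.$$
The $\mu_S$ form a basis of the lattice $\mathbb Z^r$. The $\chi_S$ are orthogonal sign vectors, balanced for $S\ne\emptyset$.

**Real representation.** We first find $N=O(r)$ balanced sign vectors $v_j$ with
$$\varphi(y):=\frac1N\sum_{j=1}^N|\langle v_j,y\rangle|\ge\frac14\|y\|_2\qquad\text{for all }y\in H.\tag{5}$$
This is the standard net argument for Kashin's theorem, with balanced vectors.

To draw $v$, choose a uniform perfect matching of the coordinates. Independently for each pair, give its two coordinates opposite random signs. For a unit vector $y\in H$, let $X=\sum(y_a-y_b)^2$, summed over matched pairs. Then $X\le2$ and $\mathbb EX=r/(r-1)\ge1$.

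Khinchin's inequality [16] states that $\mathbb E|\sum_i\pm a_i|\ge\|a\|_2/\sqrt2$ for independent uniform signs. Together with $\sqrt X\ge X/\sqrt2$, it gives
$$\tfrac12\le\mathbb E|\langle v,y\rangle|\le\sqrt2.$$
Hoeffding's inequality gives $\Pr(|\langle v,y\rangle|>a)\le2e^{-a^2/4}$. By subgaussian concentration, $N$ independent draws satisfy $\varphi(y)\in[0.4,1.6]$ with probability at least $1-2e^{-cN}$, for an absolute $c>0$.

Take $N$ to be a sufficiently large multiple of $r$. Some outcome then satisfies this on all of a $\frac1{16}$-net of the unit sphere of $H$, since such a net needs at most $33^r$ points. As $\varphi$ is a seminorm, its maximum $M$ on the sphere satisfies $M\le1.6+M/16$, so $M<2$. Its minimum is at least $0.4-2/16>1/4$. This proves (5).

The convex set $\sum_j[-1,1]v_j$ has support function $N\varphi$, so it contains the ball of radius $N/4$ in $H$. Thus every $d\in H$ with $\|d\|_2\le D$ can be written as $d=\sum_ja_jv_j$ with real $|a_j|\le4D/N$.

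**Rounding.** Let $d$ also be integral. Round each $a_j$ independently to an adjacent integer $a_j'$ with mean $a_j$. The residual $e=d-\sum_ja_j'v_j$ is integral and balanced.

Put $\sigma_S^2=\sum_j\hat v_j(S)^2$, which does not depend on $d$. By Hoeffding's inequality, for each $S$ the bound
$$|\hat e(S)|\le\sigma_S\sqrt{\ln(2r)}\tag{6}$$
fails with probability at most $2/(2r)^2$. Some rounding therefore satisfies (6) for all $S$. Parseval's identity gives $\sum_S\sigma_S^2=N$, so $\sum_S\sigma_S\le\sqrt{rN}=O(r)$.

**Exact correction.** Order the subsets of $[\ell]$ by decreasing size, placing $[i]=\{1,\dots,i\}$ last among the sets of size $i$. For $0\le j<|S|$, let $T$ consist of the $j$ smallest elements of $S$, and define
$$g_{S,j}=\begin{cases}\chi_T\,\mu_{S\setminus T},&j\ge1,\\ \mu_S-\mu_{[|S|]},&j=0,\ S\ne[|S|],\\ \mu_S,&j=0,\ S=[|S|].\end{cases}$$
There are $r\ell/2$ such vectors. Their entries lie in $\{0,\pm1\}$, and those of the first two kinds are balanced. Since $\mu_S=2^{-|S|}\sum_{S'\subseteq S}\chi_{S'}$, the Fourier coefficients of each have absolute sum at most $2$.

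Modulo integer combinations of monomials later than $\mu_S$, we have $g_{S,j}=2^j\mu_S$ and $\chi_S=2^{|S|}\mu_S$. We can therefore eliminate the monomial coefficients of $e$ in order. At $S$, divide the current coefficient by $2^{|S|}$ and write the remainder in binary. This yields
$$e=\sum_S\Big(n_S\chi_S+\sum_{j<|S|}\omega_{S,j}\,g_{S,j}\Big),\qquad n_S\in\mathbb Z,\quad\omega_{S,j}\in\mathcal B.\tag{7}$$

Summing the entries of (7) gives $0=rn_\emptyset+\sum_{i=1}^\ell\omega_{[i],0}2^{\ell-i}$. The last sum lies in $[0,r-1]$, so $n_\emptyset$ and all $\omega_{[i],0}$ vanish. Hence (7) uses only balanced vectors.

Let $\gamma_S=\sum_{S',j}|\hat g_{S',j}(S)|$, so that $\sum_S\gamma_S\le r\ell$. Taking Fourier coefficients in (7) and using (6), we get
$$|n_S|\le M_S:=\big\lfloor\sigma_S\sqrt{\ln(2r)}+\gamma_S\big\rfloor,\qquad\sum_SM_S=O(r\log r).$$

Let $U$ consist of $\lceil4D/N\rceil$ copies of each $v_j$, one copy of each balanced $g_{S,j}$, and $M_S$ copies of each $\chi_S$ with $S\ne\emptyset$. This matrix does not depend on $d$ and has $O(r\log r+D)$ columns. By (7), $d$ is a combination of these columns with coefficients in $\{0,\pm1\}$. ∎

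### A.2 Proof of Proposition 2

We store a weight as $rQ+\rho$, with $0\le Q\le\lfloor t/r\rfloor$ and $0\le\rho<r$. Introduce Boolean variables $q_Q$, $p_\rho$, $e_\rho$ and $u_i$ for $1\le i\le\lfloor t/r\rfloor$, subject to
$$\sum_Qq_Q=1,\qquad\sum_\rho p_\rho=1,\qquad u_i=\sum_{Q\ge i}q_Q,\qquad p_\rho+e_\rho+\sum_{Q:\,rQ+\rho\notin\mathcal A}q_Q=1 .$$
The first two equations select a pair $(Q,\rho)$, and then $\sum_iu_i=Q$. In the last family, the equation for an unselected remainder can always be met by choosing its variable $e_\rho$. The equation for the selected remainder can be met exactly when $rQ+\rho\in\mathcal A$.

Take $U$ from Proposition 1 with radius $D+\sqrt r$. With unconstrained Boolean vectors $z^+,z^-$, define
$$\lambda_\beta=\sum_iu_i+\sum_{\rho\ge\beta}p_\rho+\big(U(z^+-z^-)\big)_\beta,\qquad\beta=1,\dots,r.$$
The columns of $U$ are balanced, so $\sum_\beta\lambda_\beta=rQ+\rho\in\mathcal A$. This proves the first property.

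For the second, select the pair with $rQ+\rho=a$. The vector $c-Q\mathbf 1-\mathbf 1_{[\rho]}$ is integral and balanced, and its norm is at most $D+\sqrt r$. It therefore equals $U(z^+-z^-)$ for some $z^+,z^-$. ∎

## B Proof of Theorem 1

The following elementary lemma is used here and in Appendix C. The *private part* of a member of a set family consists of its elements that lie in no other member.

**Lemma 1.** *For every finite indexed family of finite sets and every $h>0$, there is a subfamily $\mathcal T$ with two properties. Each member has a private part of size at least $h$ within $\mathcal T$. Each set of the original family has at most $h$ elements outside $\bigcup\mathcal T$.*

*Proof.* Choose $\mathcal T$ to maximize $|\bigcup\mathcal T|-h|\mathcal T|$. Neither deleting nor adding a set increases this quantity. ∎

**Lemma 2.** *Let $W\in\mathbb Z^{m\times n}$ have no zero column, let $V\in\{0,\pm1\}^{m\times k}$, and let $1\le t\le n$ be an integer. Suppose that every $x\in\mathcal B^n$ with $|x|\le t$ has a $z\in\mathcal B^k$ with $Wx+Vz=b$. Then $k\ge1$, and if $t\ge8k$, then*
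$$8k^3\ge nt\log\frac t{4k}.$$

*Proof.* Comparing $x=0$ with the unit vectors shows that every column of $W$ lies in the column space of $V$. So $1\le\operatorname{rank}W\le k$. Assume $t\ge8k$. Say that a row of $W$ *covers* the columns in which it is nonzero.

**Covering half of the columns.** Apply Lemma 1 to the row supports with $h=n/(2k)$, obtaining a set $I$ of $\rho$ rows. The submatrix on the columns not covered by $I$ has rank at most $k$ and no zero column. A basis of its rows therefore covers all its columns using at most $k$ rows. Each row covers at most $h$ of them, so there are at most $n/2$ such columns. Thus $I$ covers at least $n/2$ columns.

**Bounding the number of rows.** Let $u=\lfloor t/(4k)\rfloor$, so that $2\le u\le h/2$. Each row of $I$ has $u$ private columns in which its entries have the same sign.

Take $\rho_0=\min(\rho,2k)$ rows of $I$. For each, set the first $0,1,\dots,$ or $u$ of those inputs to one, and set all other inputs to zero. The resulting inputs have weight at most $2ku\le t$ and give $(u+1)^{\rho_0}$ distinct values of $Wx$. But $b-Vz$ takes at most $2^k$ values. Hence $\rho_0\le k/\log(u+1)<2k$, so $\rho=\rho_0$ and
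$$\rho\le\frac k{\log(t/(4k))}.\tag{8}$$

**A random combination of rows.** Assign each covered column to one row of $I$ that covers it. The $\rho'=\lceil\rho t/n\rceil$ most heavily loaded rows receive at least $t/2$ columns. Let $J$ consist of $\lceil t/2\rceil$ of these columns. Let $y$ have independent uniform signs on these $\rho'$ rows and zeros elsewhere.

Let $x^+$ and $x^-$ indicate the columns $i\in J$ where $(W^{\mathsf T}y)_i$ is positive and negative, respectively. Both have weight at most $t$, so they have witnesses $z^+$ and $z^-$. Then
$$\sum_{i\in J}|(W^{\mathsf T}y)_i|=y^{\mathsf T}W(x^+-x^-)=y^{\mathsf T}V(z^--z^+)\le\|V^{\mathsf T}y\|_1.$$
Each term on the left has expectation at least $1$, by Jensen's inequality after conditioning on the sign of a row that covers $i$. Each of the $k$ terms on the right has expectation at most $\sqrt{\rho'}$. Therefore $t/2\le k\sqrt{\rho'}$.

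Since $t\ge8k$, this forces $\rho'\ge16$, and so $\rho'\le2\rho t/n$. It follows that $nt\le8k^2\rho$. Now apply (8). ∎

**Proof of the theorem.** The upper bounds follow from Section 3.1 and from the equation $|x|+z_1+\dots+z_t=t$. Every function in (b) and (c) depends on all its inputs, so $W$ has no zero column.

Consider $\mathrm{AtMost}_{n,t}$. If $t\le\sqrt n$ and $t\ge8k$, then Lemma 2 gives $8k^3\ge nt\ge t^3$, a contradiction. So $k>t/8$ in this range.

Now let $t\ge n^{1/2+\varepsilon}$. We may assume $k\le(nt\log n)^{1/3}$. For large $n$,
$$\frac t{4k}\ge\frac14\Big(\frac{t^2}{n\log n}\Big)^{1/3}\ge n^{\varepsilon/2}\ge2.$$
Lemma 2 then gives $k^3\ge\varepsilon nt(\log n)/16$. This proves (c).

Complementing all variables turns encodings of $\mathrm{OR}_n$ and $\mathrm{MAJ}_n$ into encodings of $\mathrm{AtMost}_{n,n-1}$ and $\mathrm{AtMost}_{n,\lfloor n/2\rfloor}$, so (c) applies to them. For $\mathrm{PAR}_n$, regard $x_n$ as one more auxiliary variable. Every assignment to the other $n-1$ inputs then extends to a solution, and the preceding calculation applies with $t=n-1$. This proves (b). ∎

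## C Proof of Theorem 2

**Notations.** It suffices to prove the bound with $3\eta$ in place of $\eta$, for $0<\eta\le1/6$. Throughout, $R$ is sufficiently large in terms of $\eta$. Put
$$\Lambda=2\ln(3mw),\qquad\delta=(w\Lambda)^{-1/2},\qquad h=wR^{-\eta},\qquad r=\lceil(1-\eta)n/w\rceil.$$
Then $\delta\le1/2$, $\delta^2w\le1$, $h\ge1$, $\delta h=R^{1/2-\eta}$ and $r\le2n/w$.

Let $A_j$ be the set of variables of constraint $j$. Given $x$ and $i\in A_j$, put $s_j(i)=1$ if the literal of $i$ in constraint $j$ is true, and $s_j(i)=-1$ otherwise. A constraint is *tight* at $x$ if it has exactly the required number of true literals. The *petals* of an ordered tuple $(j_1,\dots,j_q)$ of distinct constraints are
$$P_l=A_{j_l}\setminus(A_{j_1}\cup\dots\cup A_{j_{l-1}}).$$

**Regular points.** Call $x$ *regular* if every tuple of length $q\le r$ satisfies
$$\sum_{l=1}^q\Big|\sum_{i\in P_l}s_{j_l}(i)\Big|\le\frac r\delta,\tag{9}$$
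and also satisfies (9) with the private parts of $A_{j_1},\dots,A_{j_q}$ in place of the petals.

Fix a tuple and a sign for each inner sum. For uniform $x$, the signed total is a sum of at most $rw$ independent signs. By Hoeffding's inequality, it exceeds $r/\delta$ with probability at most $e^{-r\Lambda/2}=(3mw)^{-r}$. There are at most $(3m)^r$ signed tuples. Hence at most a fraction $2w^{-r}$ of all points are irregular.

We have $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$. So for regular $x$, any tuple of length $q\le r$, and any $\theta_1,\dots,\theta_q\in[0,\delta]$,
$$\prod_{l=1}^q\prod_{i\in P_l}\big(1+s_{j_l}(i)\theta_l\big)\ge\exp(-r-\delta^2rw)\ge e^{-2r}.\tag{10}$$

**The coding identity.** Give the variables independent uniform priorities $\tau_i\in[0,1]$. For a solution $x$, call $i$ *forced* if every solution that agrees with $x$ on all variables of higher priority also agrees with $x$ on $i$. Let $N(x,\tau)$ be the number of forced variables, and put $Z(x)=\mathbb E_\tau2^{N(x,\tau)}$.

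We may assume that a solution exists. Assign the variables in decreasing order of priority. Toss a fair coin when both values extend to a solution, and otherwise take the only value that does. This procedure outputs $x$ with probability $2^{N(x,\tau)-n}$. Therefore
$$\sum_{x\text{ a solution}}Z(x)=2^n.\tag{11}$$
We will show that every regular isolated solution satisfies
$$Z(x)\ge R^{(1/2-5\eta/2)\,n/w}.\tag{12}$$

**Propagation.** Let $j_1,\dots,j_q$ be tight at $x$, and let $\theta_1\ge\dots\ge\theta_q$. Suppose that
$$\tau_i\ge\theta_l\quad\text{whenever }i\in P_l\text{ and }s_{j_l}(i)=-1.\tag{13}$$
We claim that any solution $x'$ that agrees with $x$ on $\{i:\tau_i\ge\theta_l\}$ also agrees with $x$ on $A_{j_1}\cup\dots\cup A_{j_l}$.

By induction, $x'$ agrees with $x$ on the first $l-1$ sets. Together with (13), this shows that every literal of constraint $j_l$ that is false at $x$ is false at $x'$. The constraint is tight at $x$, so all its other literals must be true at $x'$. This proves the claim. In particular, under (13), every $i\in P_l$ with $\tau_i<\theta_l$ is forced.

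Now fix a regular isolated solution $x$. Apply Lemma 1 with parameter $h$ to the sets $A_j$ of the constraints tight at $x$. Call the resulting subfamily $\mathcal T$.

**Case 1: $|\mathcal T|\ge r$.** Keep $r$ members. Their private parts within this smaller family still have size at least $h$. If a private part has fewer than $h/4$ false literals, its signed sum exceeds $h/2$. By regularity, at most $2r/(\delta h)\le\eta r$ members are of this kind. Discard them.

There remain $q\ge(1-\eta)r$ constraints. Each has a set $F_j$ of at least $h/4$ variables whose literals in it are false and which occur in no other remaining constraint. Put $\theta_j=\min_{i\in F_j}\tau_i$. These minima are independent, with densities
$$|F_j|(1-\theta)^{|F_j|-1}\ge\frac h4(1-\theta)^{|F_j|}.\tag{14}$$

Condition on the priorities in $F=\bigcup_jF_j$, and suppose that every $\theta_j\le\delta$. List the constraints as $j_1,\dots,j_q$ by decreasing $\theta_j$, and form their petals. We have $F_{j_l}\subseteq P_l$, and the variables in $F$ satisfy (13) automatically. Propagation gives
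$$2^{N(x,\tau)}\ge\prod_{l=1}^q\Bigg(\prod_{\substack{i\in P_l\setminus F\\s_{j_l}(i)=-1}}\mathbf 1[\tau_i\ge\theta_{j_l}]\prod_{\substack{i\in P_l\\s_{j_l}(i)=1}}2^{\mathbf 1[\tau_i<\theta_{j_l}]}\Bigg).$$
The factors are conditionally independent, and the factor of $i$ has mean $1+s_{j_l}(i)\theta_{j_l}$.

We now integrate over $\theta\in[0,\delta]^q$. The densities (14) supply the missing factors for $i\in F$, so
$$Z(x)\ge\Big(\frac h4\Big)^q\int_{[0,\delta]^q}\prod_{l=1}^q\prod_{i\in P_l}\big(1+s_{j_l}(i)\theta_{j_l}\big)\,d\theta\ge\Big(\frac{\delta h}4\Big)^qe^{-2r}.$$
The order and the petals depend on $\theta$, but (10) holds for every order. Since $(1/2-\eta)(1-\eta)>1/2-2\eta$, for large $R$ we obtain
$$Z(x)\ge\big(R^{1/2-\eta}/4\big)^{(1-\eta)r}e^{-2r}\ge R^{(1/2-2\eta)r}.$$
As $r\ge(1-\eta)n/w$, this implies (12).

**Case 2: $|\mathcal T|<r$.** The set $\Phi=\bigcup\mathcal T$ has size at most $(r-1)w\le(1-\eta)n$. Order $\mathcal T$ arbitrarily, and set every threshold to $\delta$. Let $E$ be the event (13). On $E$, every solution that agrees with $x$ on $\{i:\tau_i\ge\delta\}$ agrees with it on $\Phi$.

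For each $i\notin\Phi$, isolation provides a constraint $j(i)$ that is violated when $x_i$ is flipped. This constraint is tight and contains $i$, and Lemma 1 gives $|A_{j(i)}\setminus\Phi|\le h$. Let $G_i$ be the event that $\tau_i<\delta$ and that $i$ has the lowest priority in $A_{j(i)}\setminus\Phi$.

On $E\cap G_i$, the variables of higher priority than $i$ determine all of $A_{j(i)}\setminus\{i\}$, so $i$ is forced. Since $\delta h\ge1$,
$$\Pr(G_i)\ge\int_0^\delta(1-a)^{h-1}\,da=\frac{1-(1-\delta)^h}h\ge\frac1{2h}.$$
Counting the forced variables inside and outside $\Phi$ gives
$$2^{N(x,\tau)}\ge\Big(\mathbf 1_E\prod_l\prod_{\substack{i\in P_l\\s_{j_l}(i)=1}}2^{\mathbf 1[\tau_i<\delta]}\Big)\cdot2^{\sum_{i\notin\Phi}\mathbf 1_{G_i}}.$$
The first factor depends only on priorities in $\Phi$, and its mean is the left side of (10). The second depends only on priorities outside $\Phi$. By independence and Jensen's inequality,
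$$Z(x)\ge e^{-2r}\,2^{\eta n/(2h)}\ge\big(e^{-4}\,2^{\eta R^\eta/2}\big)^{n/w}\ge R^{n/(2w)}$$
for large $R$. So (12) holds in this case too.

**Final count.** By (11), (12) and the bound on irregular points, the number of isolated solutions is at most
$$2^n\big(R^{-(1/2-5\eta/2)n/w}+2w^{-r}\big)\le3\cdot2^nR^{-(1/2-5\eta/2)n/w}\le2^nR^{-(1/2-3\eta)n/w}.$$
The first inequality uses $w\ge R$ and $r\ge n/(2w)$. The second uses $n/w\ge1$ and $R^{\eta/2}\ge3$. ∎

## D Proof of Theorem 3

Part (a) was proved in Section 3.1. For (b), suppose that the encoding has $m\le2^{n^{1/2-\varepsilon}}$ rows and $k$ auxiliary variables. We may assume $k\le\sqrt{n\log n}$. Write each row as two literal constraints, and put $w=4k+\lceil\sqrt n\rceil$. For large $n$, we have $4(k+1)\le w\le n$.

**Removing wide constraints.** For any constraint, some input of even weight makes at most one of its input literals true. That input has a witness, so the constraint requires at most $k+1$ true literals.

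Call a constraint *wide* if it has more than $w$ input literals. Call $x$ *good* if it makes at least $k+2$ input literals true in every wide constraint. A good input and all its neighbors satisfy every wide constraint, whatever the value of $z$.

Since $k+1\le w/4$, Hoeffding's inequality bounds the fraction of inputs that are not good by $2me^{-w/8}$. This is at most $1/4$ for large $n$. So at least $2^{n-2}$ inputs are good and have even weight. At least $2^{n-k-2}$ of them share one witness $z$.

**Counting isolated solutions.** Fix this $z$ and delete the wide constraints. There remain at most $2m$ literal constraints of width at most $w$ on the inputs. Each of the selected inputs is an isolated solution of this system. Indeed, each of its neighbors has odd weight and must violate some constraint, and that constraint cannot be wide.

Apply Theorem 2 with $\eta=1/6$. For large $n$, we have $R=w/(2\ln(6mw))\ge n^{\varepsilon/2}\ge R_0$. Hence $2^{n-k-2}\le2^nR^{-n/(3w)}$, which gives
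$$(k+2)\big(4k+\lceil\sqrt n\rceil\big)\ge\frac\varepsilon6\,n\log n.$$
For large $n$ this forces $k\ge\lceil\sqrt n\rceil$, and then the left side is at most $6k^2$. Thus $k\ge\frac16\sqrt{\varepsilon n\log n}$. ∎
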